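# The Stability Cost of Spectral Compression: A Sharp Trade-off for Metric-Aware PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric-aware PCA (MAPCA) uses the metric $\Sigma^\beta$ to reduce the condition number of a covariance matrix from $\kappa$ to $\kappa^{1-\beta}$. We determine how far any other metric can improve on this while keeping the representation equally stable. The *sensitivity* of a rule is the largest relative change in an embedded point per unit relative change in $\Sigma$. For $e\le K\le\kappa$ and dimension $p\ge(\log\kappa)^2$, the least sensitivity of a rule that compresses condition number $\kappa$ to $K$ is

$$\frac1\pi\log\frac{\log\kappa}{\log K}+O(1).$$

The lower bound covers every data-dependent metric, every output basis and every number of redundant features. The $\beta$-family attains it, so the best compression exponent available in all dimensions at a large sensitivity $L$ is of order $e^{-\pi L}$. In arbitrary dimension the same law holds, up to a lower-order term, with $\min\{p,\log\kappa\}$ in place of $\log\kappa$. In both regimes we construct optimal rules that are exactly invariant to changes of units.

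**Keywords:** principal component analysis, spectral compression, whitening, scale invariance, relative perturbation theory, triangular truncation.

## 1 Introduction

Many representation methods flatten the spectrum of the data by applying a linear map computed from the covariance matrix $\Sigma$. Since $\Sigma$ is estimated, this map should change little when $\Sigma$ changes little. The identity map is perfectly stable but compresses nothing. Whitening compresses completely but depends on all of $\Sigma$.

Leznik (2026a) joins these extremes by the metrics $\Sigma^\beta$. He shows that they give condition number $\kappa^{1-\beta}$, observes that intermediate values of $\beta$ lose scale invariance, and asks how $\beta$ should be selected. His framework admits any positive definite metric, which raises a prior question: is there a better family?

Earlier stability results concern particular factorisations. In the operator norm, the relative perturbation bound for the Cholesky factor contains a factor $\log p$ (Drmač, Omladič and Veselić, 1994; Edelman and Mascarenhas, 1995). The same holds for the symmetric square root (Mathias, 1997). The logarithm comes from triangular truncation, whose norm is asymptotically $\pi^{-1}\log p$ (Kwapień and Pełczyński, 1970; Angelos, Cowen and Narayan, 1992). Kessy, Lewin and Strimmer (2018) compare whitening matrices at a fixed covariance. These results leave open whether a rule that whitens only partially, with a metric and basis of its own choosing, can do much better. We know of no earlier lower bound for such rules.

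We show that every rule that compresses the spectrum is forced, on average, to perform a triangular truncation. The resulting bound matches the $\beta$-family up to an additive constant unless $p$ is very small relative to $\kappa$. When $p\ll\log\kappa$, a modified Cholesky rule can do much better than the $\beta$-family. We also show that scale invariance costs at most an additive constant in high dimension, provided redundant output features are allowed.

Section 2 fixes notation. Section 3 formulates the problem and gives the constructions. Section 4 proves the main theorem and its corollaries. Section 5 relates the results to self-supervised learning, and Section 6 lists open questions.

## 2 Background and Notation

Logarithms are natural and all implied constants are absolute. We use the following notation:

- $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.
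- $\mathcal M$ is the set of real positive definite $p\times p$ matrices.
- $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue, and $\mathcal M_\kappa=\{\Sigma\in\mathcal M:\operatorname{cond}\Sigma\le\kappa\}$.
- $D=\operatorname{diag}(\Sigma)$, and $R=D^{-1/2}\Sigma D^{-1/2}$ is the correlation matrix.
- $\operatorname{dist}(\Sigma,\Sigma')$ is the Thompson distance: the least $\varepsilon$ with $e^{-\varepsilon}\Sigma\preceq\Sigma'\preceq e^{\varepsilon}\Sigma$.

Thus two covariances are close when every linear feature has nearly the same variance under both, in relative terms. This notion does not depend on units. If $\Sigma=TT^\top$, a curve through $\Sigma$ has speed $\|T^{-1}\dot\Sigma T^{-\top}\|$.

For a metric $M\in\mathcal M$, MAPCA maximises $\operatorname{Tr}(W^\top\Sigma W)$ under the constraint $W^\top MW=I$. When all $p$ components are kept, every feasible $W$ is optimal. The encoder $F=W^\top$ is then any square matrix with $F^\top F=M^{-1}$, and the output covariance has the eigenvalues of $M^{-1}\Sigma$.

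## 3 Compression and Sensitivity

### 3.1 General Formulation

**Definition 1 (Rule).** A *rule* assigns to each covariance in its domain a matrix $F(\Sigma)\in\mathbb R^{d\times p}$ of rank $p$, for some fixed $d\ge p$. Its metric is $M=(F^\top F)^{-1}$, and its *output condition number* at $\Sigma$ is $\operatorname{cond}(M^{-1}\Sigma)$. It is *scale-invariant* if $F(C\Sigma C)=F(\Sigma)C^{-1}$ for all positive diagonal $C$.

A scale-invariant rule gives each observation the same embedding in all units. Its metric satisfies Leznik's criterion $M(C\Sigma C)=CM(\Sigma)C$.

**Definition 2 (Sensitivity).** The *sensitivity* of a rule is

$$L(F)=\sup_\Sigma\ \limsup_{\Sigma'\to\Sigma}\ \sup_{x\ne0}\ \frac{|F(\Sigma')x-F(\Sigma)x|}{|F(\Sigma)x|\,\operatorname{dist}(\Sigma,\Sigma')}.$$

We write $L^*(p,\kappa,K)$ for the infimum of $L(F)$ over all rules on $\mathcal M_\kappa$ whose output condition number never exceeds $K$.

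For a smooth square rule, $L(F)$ is the supremum of $\|\dot FF^{-1}\|$ over curves of unit speed.

### 3.2 The $\beta$-Family

We use the standard Fourier bound for entrywise multipliers (see Bhatia, Davis and McIntosh, 1983). Suppose $\varphi(t)=\int e^{it\omega}\hat\varphi(\omega)\,d\omega$ and $P=\operatorname{diag}(\lambda_i)$ is positive. Then

$$\big\|\big(\varphi(\log(\lambda_i/\lambda_j))S_{ij}\big)_{ij}\big\|=\Big\|\int P^{i\omega}SP^{-i\omega}\hat\varphi(\omega)\,d\omega\Big\|\le\|\hat\varphi\|_1\|S\|.\tag{1}$$

For $0\le\beta<1$, let $\varphi_\beta(t)=e^{-\beta t/2}/(2\cosh(t/2))$. Its transform is $\hat\varphi_\beta(\omega)=1/(2\cosh(\pi\omega-i\pi\beta/2))$. Hence $\|\hat\varphi_0\|_1=1/2$ and

$$\|\hat\varphi_\beta\|_1=\frac1\pi\int_0^\infty\frac{du}{\sqrt{\sinh^2u+\cos^2(\pi\beta/2)}}\le\frac1\pi\log\frac1{1-\beta}+1.\tag{2}$$

For the inequality, split the integral at $u=1$ and use $\sinh u\ge u$ and $\cos(\pi\beta/2)\ge1-\beta$ on the first part.

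**Proposition 3 (Sensitivity of the $\beta$-Family).** For $0\le\beta<1$, the rule $F=\Sigma^{-\beta/2}$ on $\mathcal M$ has output condition number $(\operatorname{cond}\Sigma)^{1-\beta}$ and sensitivity at most $\pi^{-1}\log\frac1{1-\beta}+O(1)$.

*Proof.* The first claim is Leznik's, and follows from $M^{-1}\Sigma=\Sigma^{1-\beta}$. For the second, write $\dot\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$ with $\|S\|=1$ and work in an eigenbasis of $\Sigma$. Put $t=\log(\lambda_i/\lambda_j)$. By the divided-difference formula, $(\dot FF^{-1})_{ij}$ equals $S_{ij}$ times

$$\frac{e^{-\beta t/2}-1}{2\sinh(t/2)}=-\varphi_\beta(t)+\frac{e^{(1-\beta)t/2}-\cosh(t/2)}{\sinh t}.$$

The last function is smooth. It and its derivative are $O(e^{-|t|/2})$, uniformly in $\beta$. By Plancherel and Cauchy–Schwarz, its Fourier transform has $L^1$ norm $O(1)$. Now apply (1) and (2). ∎

### 3.3 Scale-Invariant Rules

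The metric $D^{1/2}R^\beta D^{1/2}$ is a scale-invariant counterpart of $\Sigma^\beta$. We approximate it by stacking ridge inverses, which keeps the effect of perturbing $D$ bounded.

**Proposition 4 (Stacked Ridge Rule).** Let $0<\beta<1$, $\kappa>1$ and $\varepsilon>0$. There is a scale-invariant rule which, on $\mathcal M_\kappa$, has output condition number at most $(1+\varepsilon)(\operatorname{cond}R)^{1-\beta}$ and sensitivity at most $1+\sqrt{1+\varepsilon}\,\|\hat\varphi_\beta\|_1$.

*Proof.* On $\mathcal M_\kappa$ the spectrum of $R$ lies in $[1/\kappa,\kappa]$. The integral $\int_0^\infty z^{1-\beta}(\lambda+z)^{-2}dz$ is a constant multiple of $\lambda^{-\beta}$. Riemann sums therefore give finitely many $\mu_\nu,z_\nu>0$ with

$$\lambda^{-\beta}\le\sum_\nu\frac{\mu_\nu}{(\lambda+z_\nu)^2}\le(1+\varepsilon)\lambda^{-\beta}\qquad(1/\kappa\le\lambda\le\kappa).\tag{3}$$

Let $F$ be the vertical stack of the matrices

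$$\sqrt{\mu_\nu}\,(R+z_\nu I)^{-1}D^{-1/2}=\sqrt{\mu_\nu}\,D^{1/2}(\Sigma+z_\nu D)^{-1}.$$

This rule is scale-invariant, and (3) gives the bound on its output condition number.

To bound the derivative at a given point, change units so that $D=I$ there. Write $\dot\Sigma=R^{1/2}SR^{1/2}$ with $\|S\|=1$, so that $\|\dot D\|\le1$. Let $Z$ solve $RZ+ZR=\dot\Sigma$. By (1),

$$\|Z\|\le\tfrac12,\qquad\|R^{-\beta/2}ZR^{\beta/2}\|\le\|\hat\varphi_\beta\|_1.$$

With $H=(R+zI)^{-1}$, the derivative of $D^{1/2}(\Sigma+zD)^{-1}$ is

$$\tfrac12\dot DH-H(\dot\Sigma+z\dot D)H=\Big[(\tfrac12I-zH)\dot D-H(R-zI)Z\Big]H-HZ.$$

The bracket has norm at most $1$. Stacking and using (3), we obtain

$$|\dot Fx|\le|Fx|+|FZx|\le\big(1+\sqrt{1+\varepsilon}\,\|\hat\varphi_\beta\|_1\big)|Fx|.\qquad∎$$

**Proposition 5 (Tilted Cholesky Rule).** For every $K>1$ there is a square scale-invariant rule on $\mathcal M$ with output condition number at most $K$ and sensitivity at most $\pi^{-1}\log(1+p/\log K)+O(1)$.

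*Proof.* Let $T$ be the lower Cholesky factor of $\Sigma$. Put $\rho=K^{-1/(2p)}$ and $F=\operatorname{diag}(\rho^j)\,T^{-1}$. The factor of $C\Sigma C$ is $CT$, so $F$ is scale-invariant. The output covariance is $\operatorname{diag}(\rho^{2j})$, whose condition number is at most $K$.

Let $S=T^{-1}\dot\Sigma T^{-\top}$ have norm $1$. Then $T^{-1}\dot T$ is the lower triangular part of $S$ with its diagonal halved. Thus

$$-(\dot FF^{-1})_{jk}=\big(\rho^{j-k}\mathbf 1_{j\ge k}-\tfrac12\mathbf 1_{j=k}\big)S_{jk}.$$

The Fourier-series version of (1) bounds the norm of this matrix by

$$\frac12+\frac1\pi\int_0^\pi\frac{d\omega}{|1-\rho e^{i\omega}|}\le\frac1\pi\log\frac1{1-\rho}+O(1).$$

Here the denominator is at least $\max\{1-\rho,\sin\omega\}$ on $[0,\pi/2]$, and at least $1$ on $[\pi/2,\pi]$. Finally, $1/(1-\rho)\le1+2p/\log K$. ∎

**Remark 6 (Uniqueness of IPCA).** Leznik (2026a) describes Invariant PCA (IPCA), the choice $M=D$, as the only scale-invariant metric with a non-trivial spectrum. The metrics above show that further hypotheses are needed. Leznik (2026b) proves uniqueness for metrics that are diagonal and linear in $\Sigma$.

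## 4 The Optimal Trade-off

Our main result is that these constructions cannot be substantially improved.

**Theorem 7 (Compression–Sensitivity Law).** Let $e\le K\le\kappa$, and put

$$a=\frac{\log\kappa}{\log K},\qquad a'=\frac p{\log K}.$$

Then

$$\frac1\pi\log\min\Big\{a,\frac{a'}{\log^4(e+a')}\Big\}-O(1)\ \le\ L^*(p,\kappa,K)\ \le\ \frac1\pi\log\big(1+\min\{a,a'\}\big)+O(1).$$

The upper bound is achieved by a scale-invariant rule. In particular, if $p\ge(\log\kappa)^2$, then $L^*(p,\kappa,K)=\pi^{-1}\log a+O(1)$.

For the lower bound we fix the spectrum of $\Sigma$ and rotate its eigenvectors at random. Integration by parts identifies part of the averaged derivative of the rule, which we then test against a banded Hilbert matrix.

Averaging a Lipschitz map to extract a linear one goes back to Lindenstrauss (1964). The Hilbert matrix is the classical test for triangular truncation, and identity (12) below is the usual null-Lagrangian identity for $2\times2$ minors. The difficulty here is that the metric is unknown and may differ from $\Sigma$ by a factor $K$. We handle this by passing to graph projections at every scale, so that only $\log K$ enters the estimates.

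### 4.1 Covariances with a Fixed Spectrum

Let $F$ be a rule on $\mathcal M_\kappa$ with output condition number at most $K$ and finite sensitivity $L$. Fix integers $n,m\ge2$ and a number $b\ge2$ with

$$nm\le p,\qquad b^{2n}\le\kappa.\tag{4}$$

Choose disjoint blocks $I_1,\dots,I_n$ of $m$ coordinates each. Let $\Lambda$ be diagonal, equal to $b^{-k}$ on $I_k$ and to $1$ on any remaining coordinates. For $Q\in SO(p)$, set

$$\Sigma(Q)=Q\Lambda^2Q^\top\in\mathcal M_\kappa,\qquad U(Q)=F(\Sigma(Q))\,Q\Lambda.$$

The matrix $U^\top U$ has the spectrum of $M^{-1}\Sigma$, so its condition number is at most $K$.

The map $Q\mapsto F(\Sigma(Q))$ is continuous and has bounded pointwise Lipschitz constant. It is therefore Lipschitz, and differentiable almost everywhere. Derivative identities below hold for almost every $Q$.

For skew-symmetric $A$, write $\partial_Af(Q)=\frac d{dt}f(Qe^{tA})|_{t=0}$. Then $[\partial_A,\partial_B]=\partial_{[A,B]}$, and $\int\partial_Af\,dQ=0$ for Haar probability measure $dQ$. Put $X=\Lambda^{-1}A\Lambda$ and $E=(\partial_AF)F^+$, where $F^+$ is the pseudoinverse. The covariance moves at speed $\|X+X^\top\|$, so

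$$\partial_AU=EU+UX,\qquad\|E\|\le L\|X+X^\top\|.\tag{5}$$

For $i\in I_k$ and $j\in I_l$ with $k\ne l$, take

$$A_{ij}=A_{ji}=c_{kl}(e_ie_j^\top-e_je_i^\top),\qquad c_{kl}=\frac1{b^{k-l}-b^{l-k}}.$$

Denote the corresponding objects by $\partial_{ij}$, $X_{ij}$ and $E_{ij}$. Thus $X_{ij}$ and $E_{ij}$ are matrices, and

$$X_{ij}=t_{kl}\,e_ie_j^\top+t_{lk}\,e_je_i^\top,\qquad t_{kl}=\frac1{1-b^{-2(k-l)}}.$$

We have $t_{kl}+t_{lk}=1$. Both $|c_{kl}|$ and $|t_{kl}-\mathbf 1_{k>l}|$ are at most $2b^{-|k-l|}$. By (5) and linearity, every symmetric $S$ supported on the off-diagonal blocks $I_k\times I_l$ satisfies

$$\|E(S)\|\le L\|S\|,\qquad\text{where }E(S)=\sum_{i>j}S_{ij}E_{ij}.\tag{6}$$

### 4.2 Graph Projections

For $\theta\in\mathbb R$, let $\Pi$ be the orthogonal projection of $\mathbb R^p\oplus\mathbb R^d$ onto the graph of $e^{-\theta}U$, and let $\Pi^\perp=I-\Pi$. Regard $e_i$ as a vector in the first summand. Then

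$$\Pi e_i=(Ye_i,Ve_i),\qquad Y=(I+e^{-2\theta}U^\top U)^{-1},\qquad V=e^{-\theta}UY,$$

and $V^\top V=Y-Y^2$.

Let $G=\binom{I}{e^{-\theta}U}$ and $\Gamma=\operatorname{diag}(-X,E)$. Equation (5) says that $\partial_AG=\Gamma G+GX$. Differentiating $\Pi G=G$ and $\Pi^2=\Pi$ gives

$$(\partial_A\Pi)\Pi=\Pi^\perp\partial_A\Pi=\Pi^\perp\Gamma\Pi,\qquad\partial_A\Pi=\Pi^\perp\Gamma\Pi+\Pi\Gamma^\top\Pi^\perp.\tag{7}$$

Define the block averages

$$y_k=\frac1m\sum_{i\in I_k}Y_{ii}\in[0,1],\qquad w_k=\frac1m\sum_{i\in I_k}|Ve_i|^2.$$

All errors will be measured against

$$q_{kl}=(1-y_k)y_l+y_k(1-y_l)=y_k(1-y_k)+y_l(1-y_l)+(y_k-y_l)^2.$$

We need three elementary facts. First, $|Ve_i|^2+\sum_{j\ne i}Y_{ij}^2=Y_{ii}(1-Y_{ii})$. Concavity therefore gives

$$w_k+\frac1m\sum_{i\in I_k}\sum_{j\ne i}Y_{ij}^2\le y_k(1-y_k),\qquad w_k+w_l\le q_{kl}.\tag{8}$$

Second,

$$\min\{1-y_k,\,y_l\}\le2q_{kl}.\tag{9}$$

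Indeed, if either of the two numbers is at least $1/2$, use the term $(1-y_k)y_l$ of $q_{kl}$. Otherwise $y_k(1-y_l)\ge1/4$.

Third, a singular value $e^\tau$ of $U$ gives the eigenvalue $(1+e^{-2(\theta-\tau)})^{-1}$ of $Y$, with an eigenvector independent of $\theta$. Integrating this logistic function yields

$$\int_{\mathbb R}w_k\,d\theta=\frac12,\qquad\int_{\mathbb R}(y_l-y_k)\,d\theta=\tau_k-\tau_l,\tag{10}$$

where $\tau_k=\frac1{2m}\sum_{i\in I_k}(\log U^\top U)_{ii}$. For each $Q$, all the $\tau_k$ lie in an interval of length $\frac12\log K$.

### 4.3 The Forced Response

Write $\overline f=\int_{SO(p)}\int_{\mathbb R}f\,d\theta\,dQ$. For $k\ne l$, define

$$\psi_{kl}=-\frac1{m^2}\sum_{i\in I_k}\sum_{j\in I_l}\langle Ve_i,E_{ij}Ve_j\rangle.$$

Both $\psi_{kl}$ and $q_{kl}$ decay exponentially in $|\theta|$, uniformly in $Q$, so they are integrable. The next lemma shows that the array $\overline{\psi_{kl}}$ is nearly triangular, whatever the rule.

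**Lemma 8 (Forced Triangularity).** There is an absolute constant $C_0\ge1$ such that, for $k\ne l$,

$$\Big|\overline{\psi_{kl}}-\mathbf 1_{k>l}\,\overline{(1-y_k)y_l}\Big|\le\varepsilon_{kl}\,\overline{q_{kl}},\qquad\varepsilon_{kl}=C_0\Big(\frac{1+L}{\sqrt m}+b^{-|k-l|}\Big).$$

*Proof.* Throughout, $i,i'$ range over $I_k$ and $j$ ranges over $I_l$. Put $u_i=\Pi e_i$ and

$$\Delta_{kl}=\frac1{m^3}\sum_j\Big|\sum_i\partial_{ij}u_i\Big|^2.$$

Steps 1–3 show that

$$\overline{\Delta_{kl}}\le O\Big(\frac{1+L^2}m+c_{kl}^2\Big)\,\overline{q_{kl}}.\tag{11}$$

**Step 1: integration by parts.** For Lipschitz vector-valued functions $u,v$ on $SO(p)$,

$$\int\langle\partial_Au,\partial_Bv\rangle\,dQ=\int\langle\partial_Bu,\partial_Av\rangle\,dQ-\int\langle u,\partial_{[A,B]}v\rangle\,dQ.\tag{12}$$

For smooth functions this follows by integrating $\partial_A\langle u,\partial_Bv\rangle-\partial_B\langle u,\partial_Av\rangle$. The general case follows by approximation in the Sobolev space $H^1$.

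Expand the square in $\Delta_{kl}$ and apply (12) to each term $\langle\partial_{ij}u_i,\partial_{i'j}u_{i'}\rangle$. Cauchy–Schwarz then gives

$$m^3\,\overline{\Delta_{kl}}\le\sum_{j,i,i'}\overline{|\partial_{ij}u_{i'}|^2}+\sum_j\sum_{i\ne i'}\overline{\big|\langle u_i,\partial_{[A_{ij},A_{i'j}]}u_{i'}\rangle\big|}.\tag{13}$$

**Step 2: the first sum.** Using (7), write $\partial_{ij}\Pi=N_{ij}+N'_{ij}$, where $N_{ij}$ comes from $X_{ij}$ and $N'_{ij}$ comes from $E_{ij}$. Since $\|\Pi^\perp e_ie_j^\top\Pi\|_F^2=(1-Y_{ii})Y_{jj}$ and $|t_{kl}|,|t_{lk}|\le2$,

$$\sum_{i,j}\|N_{ij}\|_F^2=O(m^2q_{kl}).$$

Now let $\Omega$ be a Haar orthogonal matrix indexed by $I_k\times I_l$. By (6), $\|\sum_{i,j}\Omega_{ij}E_{ij}\|\le L$. The second components of $\Pi e_{i'}$ and $\Pi^\perp e_{i'}$ are $\pm Ve_{i'}$, so

$$\Big|\sum_{i,j}\Omega_{ij}N'_{ij}e_{i'}\Big|\le2L|Ve_{i'}|.$$

The entries of $\Omega$ are centred and uncorrelated, with variance $1/m$. Squaring, averaging over $\Omega$ and summing over $i'$ gives

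$$\sum_{j,i,i'}|N'_{ij}e_{i'}|^2\le4L^2m^2w_k.$$

By (8), the first sum in (13) is therefore $O((1+L^2)m^2)\,\overline{q_{kl}}$.

**Step 3: the second sum.** For $i\ne i'$ we have $[A_{ij},A_{i'j}]=-c_{kl}^2B$, where $B=e_ie_{i'}^\top-e_{i'}e_i^\top$. This matrix commutes with $\Lambda$. In direction $B$, therefore, $X=B$, and $E=0$ by (5). Equation (7) gives

$$\langle u_i,\partial_Bu_{i'}\rangle=\big(YB(I-Y)\big)_{ii'}=Y_{ii}(1-Y_{i'i'})+Y_{ii'}^2.$$

By (8), these non-negative terms sum over $i\ne i'$ to at most $2m^2y_k(1-y_k)$. The second sum in (13) is thus at most $2c_{kl}^2m^3\,\overline{q_{kl}}$. This proves (11).

**Step 4: conclusion.** Let

$$r_{kl}=\frac1{m^2}\sum_{i,j}\langle e_i,(\partial_{ij}\Pi)\Pi e_j\rangle.$$

By (7) and the symmetry of $\partial_{ij}\Pi$, this has two expressions:

$$m^2r_{kl}=\sum_j\Big\langle\sum_i(\partial_{ij}\Pi)e_i,\ \Pi e_j\Big\rangle=\sum_i\Big\langle\Pi^\perp e_i,\ \sum_j(\partial_{ij}\Pi)e_j\Big\rangle.$$

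They give $r_{kl}^2\le\Delta_{kl}\,y_l$ and $r_{kl}^2\le\Delta_{lk}(1-y_k)$ respectively. By (9),

$$r_{kl}^2\le2q_{kl}(\Delta_{kl}+\Delta_{lk}).$$

Cauchy–Schwarz in $(Q,\theta)$, together with (11), now yields

$$\overline{|r_{kl}|}\le O\Big(\frac{1+L}{\sqrt m}+|c_{kl}|\Big)\,\overline{q_{kl}}.$$

On the other hand, substituting $(\partial_{ij}\Pi)\Pi=\Pi^\perp\Gamma\Pi$ into the definition of $r_{kl}$ gives

$$r_{kl}=\psi_{kl}-t_{kl}(1-y_k)y_l+\frac{t_{lk}}{m^2}\sum_{i,j}Y_{ij}^2.$$

By (8), the last term is at most $2q_{kl}/m$ in absolute value. Replacing $t_{kl}$ by $\mathbf 1_{k>l}$ costs at most $2b^{-|k-l|}q_{kl}$. ∎

**Lemma 9 (Test Inequality).** Every real $n\times n$ matrix $h$ with zero diagonal satisfies

$$\sum_{k\ne l}h_{kl}\,\overline{\psi_{kl}}\le\tfrac12\,nL\|h\|.$$

*Proof.* Independently for each $k$, choose a uniformly random orthonormal pair $\xi_k,\eta_k$ supported on $I_k$. Put

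$$\xi=\sum_k\xi_k,\qquad\eta=\sum_k\eta_k,\qquad S=\sum_{k\ne l}h_{kl}(\xi_k\eta_l^\top+\eta_l\xi_k^\top).$$

In the orthonormal system formed by the $\xi_k$ and $\eta_k$, the matrix of $S$ is $\begin{pmatrix}0&h\\h^\top&0\end{pmatrix}$. Hence $\|S\|=\|h\|$.

Expand $\mathbb E\langle V\xi,E(S)V\eta\rangle$. The joint law is unchanged when any single $\xi_k$ or $\eta_l$ changes sign. So in the term containing $h_{kl}$, only the summands $\xi_k$ of $\xi$ and $\eta_l$ of $\eta$ survive. These two vectors are independent, each with covariance $I/m$ on its block. By (6),

$$\sum_{k\ne l}h_{kl}\psi_{kl}=-\mathbb E\langle V\xi,E(S)V\eta\rangle\le L\|h\|\big(\mathbb E|V\xi|^2\,\mathbb E|V\eta|^2\big)^{1/2}=L\|h\|\sum_kw_k.$$

Integrate and use (10). ∎

### 4.4 Proof of Theorem 7

**Lower bound.** Let $b=8C_0$, and set

$$s=\Big\lfloor\frac1{4\log b}\min\Big\{a,\frac{a'}{\log^4(e+a')}\Big\}\Big\rfloor.$$

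If $s<e^{8C_0}$, the claim follows from $L\ge0$. Otherwise put

$$\ell=\log s,\qquad n=\lceil s\log K\rceil,\qquad m=\lceil\ell^4\rceil.$$

Since $n\le2s\log K$ and $m\le2\log^4(e+a')$, condition (4) holds. We may assume $1+L\le\ell$, as otherwise there is nothing to prove. Then

$$\varepsilon_{kl}\le C_0\big(\ell^{-1}+b^{-|k-l|}\big)\le\tfrac14.$$

Take $h_{kl}=h(k-l)$, where $h(0)=0$ and

$$h(t)=\frac{(1-|t|/s)_+}{t}\qquad(t\ne0).$$

The symbol of this Toeplitz matrix is a Fejér mean of $\sum_{t\ne0}e^{it\omega}/t=i(\pi-\omega)$, $0<\omega<2\pi$. Hence $\|h\|\le\pi$. Moreover, since $n\ge s$,

$$\ell-1\le\sum_{t\ge1}h(t)\le\ell,\qquad\sum_{t\ge1}t\,h(t)\le\frac s2,\qquad\sum_{k>l}h_{kl}\ge n(\ell-2).$$

We have $(1-y_k)y_l=\frac12(q_{kl}+y_l-y_k)$. Also $\overline{q_{kl}}\ge1$, by (8) and (10). For $k>l$, Lemma 8 and (10) therefore give

$$\overline{\psi_{kl}}-\overline{\psi_{lk}}\ \ge\ \Big(\frac12-2\varepsilon_{kl}\Big)\overline{q_{kl}}+\frac12\,\overline{y_l-y_k}\ \ge\ \frac12-2\varepsilon_{kl}+\frac12\int(\tau_k-\tau_l)\,dQ.$$

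Multiply by $h_{kl}\ge0$ and sum over $k>l$. The error terms total

$$2\sum_{k>l}h_{kl}\varepsilon_{kl}\le2C_0n\sum_{t\ge1}h(t)\big(\ell^{-1}+b^{-t}\big)\le4C_0n.$$

For fixed $t\le s$, the sum $\sum_{l=1}^{n-t}(\tau_{l+t}-\tau_l)$ equals the sum of the last $t$ values of $\tau$ minus the sum of the first $t$. It is therefore at least $-\frac t2\log K$. Consequently

$$\frac12\sum_{k>l}h_{kl}(\tau_k-\tau_l)\ge-\frac{s\log K}8\ge-\frac n8.$$

Since $h$ is antisymmetric, Lemma 9 now gives

$$\frac{\pi nL}2\ \ge\ \frac{n(\ell-2)}2-4C_0n-\frac n8.$$

Thus $L\ge\pi^{-1}\log s-O(1)$, as required.

**Upper bound.** Proposition 5 gives the bound in terms of $a'$. For the bound in terms of $a$, apply Proposition 4 with $1-\beta=1/(4a)$ and $\varepsilon$ sufficiently small. Since $\operatorname{cond}R\le\kappa^2$, the output condition number is at most $(1+\varepsilon)\sqrt K\le K$. By (2), the sensitivity is at most $\pi^{-1}\log a+O(1)$.

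Finally, if $p\ge(\log\kappa)^2$, then $a'\ge a^2\ge1$. Hence $a'/\log^4(e+a')$ is at least a constant multiple of $a$, and the two bounds agree up to $O(1)$. ∎

### 4.5 Consequences for the $\beta$-Family

**Corollary 10 (Optimal Compression Exponent).** Let $0\le\beta<1$ and $p\ge(1-\beta)^{-2}$. Every rule on $\mathcal M$ with output condition number at most $(\operatorname{cond}\Sigma)^{1-\beta}$ has sensitivity at least

$$\frac1\pi\log\frac1{1-\beta}-O(1).$$

Consequently, for all sufficiently large $L$, the infimum of the exponents $1-\beta$ achievable in every dimension with sensitivity at most $L$ is $\Theta(e^{-\pi L})$. The $\beta$-family achieves this order.

*Proof.* Apply Theorem 7 with $K=e$ and $\log\kappa=1/(1-\beta)$, and compare with Proposition 3. ∎

**Corollary 11 (Suboptimality at Extreme Conditioning).** Let $\kappa=e^{p^2}$ and $K=e^p$. Then $L^*(p,\kappa,K)=O(1)$. However, any rule on $\mathcal M_\kappa$ that achieves this compression with a metric $\Sigma^\beta$, for fixed $\beta\in[0,1]$, has sensitivity at least $(\pi^{-1}-o(1))\log p$.

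*Proof.* The first claim is Proposition 5. For the second, the compression requires $1-\beta\le1/p$. The rule then has output condition number at most $e$ on $\mathcal M_{e^p}$. Apply Theorem 7 to this restriction. ∎

**Remark 12 (Known Spectrum).** The lower bound uses only the matrices $Q\Lambda^2Q^\top$. It therefore holds even for a rule that is designed for this one spectrum and is tested only on perturbations that preserve it.

## 5 Connections to Self-Supervised Learning

Whitening layers recompute their encoder on each mini-batch. Huang et al. (2018) found that the choice of output basis matters: PCA whitening suffers from the swapping of axes between batches, which ZCA whitening avoids. W-MSE uses Cholesky whitening (Ermolov et al., 2021), and Weng et al. (2024) study more general spectral transformations, including powers.

Theorem 7 applies to any such layer whose encoder is an injective linear map determined by the covariance, including a learned one. It concerns the worst-case response of the layer and makes no prediction about training accuracy. Table 1 collects the rules considered here.

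**Table 1.** Compression and sensitivity on $\mathcal M_\kappa$. The stacked ridge row assumes $\varepsilon$ is sufficiently small.

| Rule | Output condition number at most | Sensitivity at most | Scale-invariant |
|---|---|---|---|
| Euclidean metric, $F=I$ | $\kappa$ | $0$ | No |
| IPCA metric, $F=D^{-1/2}$ | $\operatorname{cond}R$ | $1/2$ | Yes |
| $\beta$-family | $\kappa^{1-\beta}$ | $\frac1\pi\log\frac1{1-\beta}+O(1)$ | No |
| Stacked ridge | $(1+\varepsilon)(\operatorname{cond}R)^{1-\beta}$ | $\frac1\pi\log\frac1{1-\beta}+O(1)$ | Yes |
| Tilted Cholesky | $K$ | $\frac1\pi\log(1+\frac p{\log K})+O(1)$ | Yes |

## 6 Conclusion

We have determined the sensitivity that spectral compression requires, over all metrics and output bases. In high dimension the family $\Sigma^\beta$ is optimal up to an additive constant. This gives a criterion for selecting $\beta$: a large sensitivity budget $L$ permits $1-\beta$ of order $e^{-\pi L}$, and no other metric improves that exponent by more than a constant factor. When $\log\kappa$ far exceeds the dimension, the tilted Cholesky rule can do much better.

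Three questions remain. First, in the dimension-limited regime our bounds differ by $\frac4\pi\log\log(e+a')+O(1)$, and we do not know which is closer to the truth. Second, the stacked ridge rule uses more than $p$ output features. Whether a square scale-invariant rule can match it is open. Third, it would be useful to know the corresponding law for random sampling error, where the worst-case directions may be rare.
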